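# SHORT PROOFS OF THE COMPLEXITY BOUNDS FOR ESTIMATING THE CONDITION MEASURE OF A CONIC LINEAR SYSTEM

Claude

*Autonomous unpublished manuscript*

Let $\rho(d)$ be the distance to ill-posedness, and $C(d)$ the condition number, of a feasible system $Ax=b$, $x\in C_X$. Here $C_X\subset\mathbb R^n$ is a regular cone, $\mathbb R^n$ carries the $L_2$ norm, and $\mathbb R^m$ carries the $L_1$ norm. Freund and Vera (2003) gave interior-point and ellipsoid complexity bounds, both linear in $\ln C(d)$, for estimating $\rho(d)>0$ within a factor of two. We give short proofs of both bounds by changing the auxiliary problems that are solved. Given a self-concordant barrier and an interior point for the dual cone, we compute $1/\rho(d)$ as the radius of a single convex set. The resulting bound is sharper, since $\ln C(d)$ is no longer multiplied by $m$. Given separation oracles for both cones and an upper bound on the norm of the data, we search for approximate saddle points, and one application of convexity gives the ellipsoid bound.

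## 1. Introduction

The subject of this paper is the conic linear system

$$P(d):\quad \text{find } x \text{ such that } Ax=b,\ x\in C_X, \tag{1}$$

with data $d=(A,b)$, where $A\in\mathbb R^{m\times n}$ and $C_X$ is a closed convex cone. Renegar (1994, 1995) introduced the distance to ill-posedness $\rho(d)$ and the condition number $C(d)$ of such a system, and related them to the size of its solutions and to the cost of finding one. Characterizations of $\rho(d)$ appear in Renegar (1995), Freund and Vera (1999), and Lewis (1999). Peña and Roshchina (2018) compare it with other measures, and Ordóñez and Freund (2003) report computations for linear programs.

The closest earlier work is Freund and Vera (2003), hereafter FV. They use the $L_1$ norm on $\mathbb R^m$ to split the computation of $\rho(d)$ into $2m$ convex problems, an idea that we keep. Their Theorems 5.1 and 5.2 bound the cost of a factor-two estimate by the barrier method and by the ellipsoid method. The first proof adds artificial bounds to each problem, checks that these are harmless, and estimates the symmetry of a starting point one constraint at a time. The second constructs ellipsoids inside the near-optimal sets of a primal and a dual problem, using an earlier theorem on balls inscribed in the feasible region of (1). We know of no later proof of these bounds.

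Two changes remove most of this work.

1. For the barrier method, we fix the size of the residual and maximize the size of the dual vector. All $2m$ problems then share one feasible region. It needs no artificial bounds, and constant relative accuracy suffices on it.
2. For the ellipsoid method, we drop the primal equations and seek a primal-dual pair whose values are within a factor of two. The set of such pairs contains a shrunken copy of a simple set that does not involve $A$ or $b$.

Both changes have precedents. Expressing $1/\rho(d)$ as a norm is in the spirit of Lewis (1999) and of the norm duality of Borwein (1986). Peña (1997), as described in FV, obtains a $\sqrt m$-estimate for Euclidean norms from one analytic center. Merging a primal and a dual problem into one feasibility problem is a classical use of the ellipsoid method (see Grötschel et al. 1988). The shrinking argument goes back to Yudin and Nemirovskii (1976) and is also used in FV.

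Section 2 fixes notation and §3 states the results. Section 4 proves the characterizations of $\rho(d)$ that we need, and §5 presents and analyzes the algorithms. Beyond standard convex analysis, we quote only the general iteration bounds of the barrier and ellipsoid methods. Section 6 treats other accuracies and the algorithms as originally printed in FV.

## 2. Notation

As in FV, the norms are

$$\|x\|_2 \text{ on } \mathbb R^n \qquad\text{and}\qquad \|\cdot\|_1 \text{ on } \mathbb R^m. \tag{2}$$

We put $\|A\|=\max\{\|Ax\|_1:\|x\|_2\le1\}$ and $\|d\|=\max\{\|A\|,\|b\|_1\}$. Thus $\|A^Ty\|_2$ and $|b^Ty|$ are at most $\|d\|\,\|y\|_\infty$. Let $V=\{\pm e_1,\dots,\pm e_m\}$, so that $\|y\|_\infty=\max_{v\in V}v^Ty$.

Throughout, $C_X$ is *regular*: closed, convex, pointed, and with nonempty interior. Its dual cone $C_X^*=\{q:q^Tx\ge0\ \text{for all } x\in C_X\}$ is then regular too. The *width* $\tau$ of $C_X$ is the largest radius of a Euclidean ball in $C_X$ centered at a unit vector, and $\tau^*$ is the width of $C_X^*$. For a given $u^0\in\operatorname{int}C_X^*$, let

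$$u=u^0/\|u^0\|_2,\qquad \eta=\operatorname{dist}(u,\partial C_X^*).$$

Since the origin is a boundary point of both cones, $\tau,\tau^*,\eta\in(0,1]$. Computation is in exact real arithmetic.

## 3. The distance to ill-posedness and the main results

Let $\mathcal F$ be the set of data $d$ for which (1) has a solution. Then

$$\rho(d)=\operatorname{dist}(d,\partial\mathcal F),\qquad C(d)=\|d\|/\rho(d).$$

We assume from now on that $d\in\mathcal F$. Every segment from $d$ to an infeasible instance meets $\partial\mathcal F$, so $\rho(d)$ is also the distance from $d$ to the infeasible instances. An *$\alpha$-estimate* of $\rho(d)$ is a number $\hat\rho$ with $\hat\rho/\alpha\le\rho(d)\le\hat\rho$.

**The main results.** Let $C_X$ be regular, let $d\in\mathcal F$ with $\rho(d)>0$, and let the norms be those of (2).

- Given $d$, $u^0$, and a self-concordant barrier for $C_X^*$ with parameter $\vartheta_*$, algorithm RADIUS computes a 2-estimate of $\rho(d)$ in

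$$O\left(\sqrt{\vartheta_*}\,\ln\left(\vartheta_*+\frac1\eta+C(d)\right)+m\sqrt{\vartheta_*}\,\ln(2\vartheta_*)\right) \tag{3}$$

Newton steps.

- Given $d$, a number $\bar\delta\ge\|d\|$, and separation oracles for $C_X$ and $C_X^*$, algorithm SADDLE computes a 2-estimate of $\rho(d)$ in

$$O\left(m(m+n)^2\ln\left(m+\frac1\tau+\frac1{\tau^*}+\frac{\bar\delta}{\|d\|}+C(d)\right)\right) \tag{4}$$

ellipsoid iterations.

Bound (4) is that of FV's Theorem 5.2, with the same inputs. Bound (3) needs no $\bar\delta$, and it implies the bound of FV's Theorem 5.1, namely

$$O\left(m\sqrt{\vartheta_*}\,\ln\left(\vartheta_*+m+\frac1\eta+\frac{\bar\delta}{\|d\|}+C(d)\right)\right). \tag{5}$$

When $\rho(d)=0$ the bounds are vacuous, as in FV. Our algorithms then need not return a value, but they never return a wrong one.

## 4. Characterizations of $\rho(d)$

Define the residual

$$f(y,q)=\max\{\|A^Ty-q\|_2,\ b^Ty\}.$$

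This function is convex and positively homogeneous, and

$$0\le f(y,q)\le\|d\|\,\|y\|_\infty+\|q\|_2. \tag{6}$$

For fixed $y$, it is minimized over $q\in C_X^*$ by the projection of $A^Ty$ onto $C_X^*$, whose norm is at most $\|d\|\,\|y\|_\infty$. Hence the minima in (7) and (10) below are attained, and at points with $\|q\|_2\le\|d\|$.

The following formula is known. We include its proof for completeness.

**THEOREM 4.1 (Renegar 1995, Freund and Vera 1999).** *If $d\in\mathcal F$, then*

$$\rho(d)=\min\{f(y,q):\ \|y\|_\infty=1,\ q\in C_X^*\}. \tag{7}$$

PROOF. Let $d'=(A',b')$ be infeasible. Separating $b'$ from the convex cone $A'C_X$ gives $y$ with $\|y\|_\infty=1$, $A'^Ty\in C_X^*$, and $b'^Ty\le0$. Then $f(y,A'^Ty)\le\|d-d'\|$. So the minimum is at most $\rho(d)$.

Conversely, let $(y,q)$ be feasible in (7), let $t>f(y,q)$, and choose $v\in V$ with $v^Ty=1$. Put $A'=A-v(A^Ty-q)^T$ and $b'=b-tv$. Then $A'^Ty=q\in C_X^*$ and $b'^Ty<0$, so $d'$ is infeasible. Hence $\rho(d)\le\|d-d'\|\le t$. □

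Taking $q=0$ shows that $\rho(d)\le\|d\|$, so $C(d)\ge1$. We use (7) in two ways. First, let

$$S=\{(y,q):\ q\in C_X^*,\ f(y,q)\le1\}. \tag{8}$$

By homogeneity, (7) says that $S$ contains a ray if $\rho(d)=0$, and that otherwise

$$\max_{(y,q)\in S}\|y\|_\infty=\frac1{\rho(d)}. \tag{9}$$

Second, split the boundary of the cube into its facets $F_v=\{y:\|y\|_\infty\le1,\ v^Ty=1\}$. Then $\rho(d)=\min_{v\in V}\rho_v$, where

$$\rho_v=\min\{f(y,q):\ y\in F_v,\ q\in C_X^*\}. \tag{10}$$

To bound $\rho_v$ from below, let $T=\{(x,r):x\in C_X,\ r\ge0,\ \|x\|_2+r\le1\}$. For $v=\pm e_i$, define the concave function

$$g_v(x,r)=\min_{y\in F_v}y^T(rb-Ax)=v^T(rb-Ax)-\sum_{j\ne i}|(rb-Ax)_j|.$$

**PROPOSITION 4.1.** $\rho_v=\max\{g_v(x,r):(x,r)\in T\}$.

PROOF. Consider the bilinear function $L=y^T(rb-Ax)+q^Tx$. Its maximum over $\{(x,r):r\ge0,\ \|x\|_2+r\le1\}$ is $f(y,q)$. Its infimum over $F_v\times C_X^*$ is $g_v(x,r)$ if $x\in C_X$, and $-\infty$ otherwise. For a bilinear function on two nonempty closed convex sets, one of them bounded, inf and sup can be exchanged (Rockafellar 1970, Corollary 37.3.2). The supremum is attained because $T$ is compact. □

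## 5. The complexity of computing a 2-estimate

### 5.1. Estimation with a barrier function

Let $\phi$ be a self-concordant barrier with parameter $\vartheta\ge1$ for a closed convex set $Q$, and let $w^0\in\operatorname{int}Q$. The symmetry of $w^0$ in $Q$ is

$$\operatorname{sym}(w^0)=\max\{t:\ w^0-t(w-w^0)\in Q\text{ for all }w\in Q\}.$$

If, in some norm, $Q$ lies between the balls of radii $r_1$ and $r_2$ centered at $w^0$, then clearly $\operatorname{sym}(w^0)\ge r_1/r_2$.

We use the two-stage barrier method of Nesterov and Nemirovskii (1994), on which FV also rely. See Renegar (2001, §2.4) or Nesterov (2004, §§4.1–4.2) for the following facts.

- **Stage I** uses only $\phi$ and $w^0$. It stops at an *approximate center*, a point where the Newton decrement of $\phi$ is at most $1/9$. Such a point exists only if $Q$ is bounded. In that case Stage I takes $O(\sqrt\vartheta\ln(2\vartheta/\operatorname{sym}(w^0)))$ Newton steps.
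- **Stage II** optimizes a linear function, starting from any approximate center. It produces points of $Q$ together with bounds on their optimality gaps. Let $R$ be the maximum minus the minimum of the function on $Q$, and let $0<\epsilon<1$. After $\lceil c_0\sqrt\vartheta\ln(2\vartheta/\epsilon)\rceil$ Newton steps the gap bound is at most $\epsilon R$, where $c_0$ is an explicit absolute constant.

Neither stage needs to know $R$ or $\operatorname{sym}(w^0)$.

We apply the method to the set $S$ of (8). If $B^*$ is the given barrier for $C_X^*$, then

$$\phi(y,q)=B^*(q)-\ln(1-\|A^Ty-q\|_2^2)-\ln(1-b^Ty)$$

is a barrier for $S$ with parameter $\vartheta=\vartheta_*+2$, since each logarithm contributes one. The point $w^0=(0,u/2)$ is interior to $S$.

**Algorithm RADIUS$(A,b,u^0)$.**

- *Step 1.* Run Stage I on $S$ from $w^0$.
- *Step 2.* For each $v\in V$, start from the point found in Step 1 and maximize $v^Ty$ by Stage II with $\epsilon=1/4$. Call the result $(y^v,q^v)$.
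- *Step 3.* Return $\hat\rho=1/\max_{v\in V}v^Ty^v$.

**THEOREM 5.1.** *Let $C_X$ be regular, let $d\in\mathcal F$, and let the norms be those of (2).*

(i) *Any value returned by RADIUS is a 2-estimate of $\rho(d)$.*

(ii) *If $\rho(d)>0$, then RADIUS returns a value within the number of Newton steps given in (3).*

Each Newton system has $m+n$ unknowns, as in FV. The improvement over (5) arises because only Step 1 depends on $C(d)$, and it is performed once. The following estimate controls that step.

**LEMMA 5.1.** *If $\rho(d)>0$, then $S$ is bounded and $\operatorname{sym}(w^0)\ge\eta/(8C(d))$.*

PROOF. Use the norm $N(y,q)=\|d\|\,\|y\|_\infty+\|q\|_2$. Suppose that $w=(y,q)$ satisfies $N(w-w^0)\le\eta/2$. Then $q\in C_X^*$ by the definition of $\eta$. By (6), $f(w)\le N(w)\le\frac12+\frac\eta2\le1$. So $w\in S$.

Conversely, let $w=(y,q)\in S$. By (9), $\|d\|\,\|y\|_\infty\le C(d)$, and so $\|q\|_2\le\|A^Ty\|_2+1\le C(d)+1$. Thus $N(w-w^0)\le2C(d)+\frac32\le4C(d)$. The ratio of the two radii is $\eta/(8C(d))$. □

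PROOF OF THEOREM 5.1. (i) If Step 1 ends, then $S$ is bounded, so $\rho(d)>0$. By (9), every objective $v^Ty$ lies in $[-1/\rho(d),1/\rho(d)]$ on $S$, and at least one has maximum $1/\rho(d)$. Step 2 finds each maximum with error at most $\frac14\cdot\frac2{\rho(d)}$. Therefore

$$\frac1{2\rho(d)}\le\max_{v\in V}v^Ty^v\le\frac1{\rho(d)}.$$

(ii) By Lemma 5.1, Step 1 takes $O(\sqrt\vartheta\ln(16\vartheta C(d)/\eta))$ Newton steps. Step 2 takes $2m\lceil c_0\sqrt\vartheta\ln(8\vartheta)\rceil$. Their sum is bounded by (3). □

### 5.2. Estimation with separation oracles

We need only the feasibility form of the ellipsoid method (Yudin and Nemirovskii 1976; Grötschel et al. 1988, Chapter 3).

- Let a closed convex set $W\subset\mathbb R^k$ be given by a separation oracle. Suppose that $W$ lies in a known ball of radius $r_2$ and contains some ball of radius $r_1$. The method, started from the outer ball, finds a point of $W$ in $O(1+k^2\ln(r_2/r_1))$ iterations. It does not need to know $r_1$.

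For $v=\pm e_i$, define the convex sets

$$D_v=\{(y,q,x,r):\ y\in F_v,\ q\in C_X^*,\ \|q\|_2\le\bar\delta,\ (x,r)\in T\},$$

$$W_v=\{(y,q,x,r)\in D_v:\ f(y,q)\le2g_v(x,r)\}.$$

Since $y_i$ is fixed, we regard them as subsets of $\mathbb R^{m+2n}$ with coordinates $((y_j)_{j\ne i},\,q/\bar\delta,\,x,\,r)$. In these coordinates, $D_v$ lies in the Euclidean ball of radius $\sqrt{m+1}$ about the origin.

Apart from membership in the two cones, all constraints of $W_v$ are explicit convex inequalities. Separation from $W_v$ therefore costs at most one call to each cone oracle and $O(mn)$ operations for values and subgradients.

**Algorithm SADDLE$(A,b,\bar\delta)$.**

- *Step 1.* For each $v\in V$, run the ellipsoid method from the ball of radius $\sqrt{m+1}$ until it finds a point $(y^v,q^v,x^v,r^v)\in W_v$.
- *Step 2.* Return $\hat\rho=\min_{v\in V}f(y^v,q^v)$.

**THEOREM 5.2.** *Let $C_X$ be regular, let $d\in\mathcal F$, let $\bar\delta\ge\|d\|$, and let the norms be those of (2).*

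(i) *Any value returned by SADDLE is a 2-estimate of $\rho(d)$.*

(ii) *If $\rho(d)>0$, then SADDLE returns a value within the number of iterations given in (4).*

An iteration costs $O((m+n)^2)$ operations besides the oracle calls, as in FV. The widths enter only the analysis, through the next lemma.

**LEMMA 5.2.** *Let $\sigma=\min\{\tau,\tau^*\}$. If $\rho(d)>0$, then $W_v$ contains a ball of radius $\sigma\rho(d)/(20\bar\delta)$.*

PROOF. Let $\bar x$ and $\bar u$ be unit vectors attaining the widths of $C_X$ and $C_X^*$. Then $D_v$ contains the ball of radius $\sigma/4$ about $(0,\bar u/4,\bar x/4,1/4)$.

The function $\psi=f-2g_v$ is convex. On $D_v$ we have $f\le2\bar\delta$ by (6), and $|g_v|\le\|rb-Ax\|_1\le\bar\delta$. Hence $\psi\le4\bar\delta$ there. Optimal solutions of (10) and of Proposition 4.1 together give a point $w^*\in D_v$ with $\psi(w^*)=-\rho_v\le-\rho(d)$.

Put $\lambda=\rho(d)/(5\bar\delta)\le1/5$. For every $w\in D_v$,

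$$\psi((1-\lambda)w^*+\lambda w)\le-(1-\lambda)\rho(d)+4\lambda\bar\delta\le-\rho(d)+5\lambda\bar\delta=0.$$

So $W_v$ contains $(1-\lambda)w^*+\lambda D_v$, and with it a ball of radius $\lambda\sigma/4$. □

PROOF OF THEOREM 5.2. (i) By (10) and Proposition 4.1,

$$\rho_v\le f(y^v,q^v)\le2g_v(x^v,r^v)\le2\rho_v.$$

Taking minima over $v$ gives $\rho(d)\le\hat\rho\le2\rho(d)$.

(ii) By Lemma 5.2, each of the $2m$ runs takes

$$O\left((m+2n)^2\ln\left(20\sqrt{m+1}\cdot\frac1\sigma\cdot\frac{\bar\delta}{\|d\|}\cdot C(d)\right)\right)$$

iterations. The four factors inside the logarithm are each at least one, so the logarithm of their product is at most four times that of their sum. This gives (4). □

## 6. Extensions, and the original algorithms

### 6.1. Estimates of higher accuracy

Let $1<\alpha\le2$. In RADIUS, take $\epsilon=(\alpha-1)/(2\alpha)$. In SADDLE, use the constraint $f\le\alpha g_v$, and take $\lambda=(\alpha-1)\rho(d)/(5\bar\delta)$ in Lemma 5.2. The same proofs then yield $\alpha$-estimates. The only change in the bounds is a factor $1/(\alpha-1)$ inside the second logarithm of (3) and inside the logarithm of (4).

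### 6.2. The interior-point algorithm of FV

The argument of Lemma 5.1 also proves (5) for FV's own algorithm EST-INT. For each $v\in V$, that algorithm minimizes $\gamma$ subject to

$$f(y,q)\le\gamma\le7\bar\delta,\qquad\|y\|_2\le2\sqrt m,\qquad q\in C_X^*,\qquad v^Ty=1.$$

It uses a barrier with parameter $\vartheta_*+5$, starts from $(v,2\bar\delta u,4\bar\delta)$, and stops when the gap bound is at most $\gamma/2$. It returns the least of the final values of $\gamma$.

By (7), all $2m$ optimal values are at least $\rho(d)$, and one equals $\rho(d)$. So the output is a 2-estimate. When $\rho(d)>0$, the stopping test holds once the gap bound is at most $\rho(d)/2$. Since $R\le7\bar\delta$, the value $\epsilon=\rho(d)/(14\bar\delta)$ suffices in Stage II.

For Stage I, use the norm $\bar\delta\|y\|_2+\|q\|_2+|\gamma|$ on the affine space $v^Ty=1$. The function $f-\gamma$ is 1-Lipschitz in this norm and is at most $-\bar\delta$ at the starting point. It follows that the ball of radius $\eta\bar\delta$ about that point is feasible. Every feasible point has $0\le\gamma\le7\bar\delta$ and $\|q\|_2\le(2\sqrt m+7)\bar\delta$, so it lies within $25\sqrt m\,\bar\delta$ of the starting point. The symmetry is thus at least $\eta/(25\sqrt m)$, and (5) follows.

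### 6.3. The ellipsoid algorithm of FV

Here some change to the printed algorithm EST-ELL is necessary. For each $v$, it waits until $f(y,q)\le2\theta$, where $y\in F_v$, $q\in C_X^*$, and $rb-Ax+\theta v=0$ for some $(x,r)\in T$. The analysis treats the two problems as a dual pair for each $v$. In general, however, their optimal values agree only after minimizing over $v$.

For example, take $C_X=\mathbb R^4_+$, $b=0$, and

$$A=\begin{pmatrix}16&-16&0&0\\-4&4&1&-1\end{pmatrix}.$$

Then $\min_{q\ge0}f(y,q)=\sqrt{(16y_1-4y_2)^2+y_2^2}$, so $\rho(d)>0$. For $v=e_1$, we have $f\ge12$ on $F_v\times C_X^*$. On the other hand, $Ax=\theta e_1$ forces $\theta=4(x_3-x_4)\le4$. The stopping test is never met.

SADDLE avoids this because $g_v$ is the exact dual objective on each facet. Theorem 5.2 therefore establishes the bound (4) asserted in FV, with the same inputs and oracles.

## References

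Borwein, J. M. 1986. Norm duality for convex processes and applications. *J. Optim. Theory Appl.* **48** 53–64.

Freund, R. M., J. R. Vera. 1999. Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system. *Math. Programming* **86** 225–260.

Freund, R. M., J. R. Vera. 2003. On the complexity of computing estimates of condition measures of a conic linear system. *Math. Oper. Res.* **28**(4) 625–648.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer-Verlag, Berlin.

Lewis, A. S. 1999. Ill-conditioned convex processes and conic linear systems. *Math. Oper. Res.* **24**(4) 829–834.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer, Boston.

Nesterov, Y., A. Nemirovskii. 1994. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia.

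Ordóñez, F., R. M. Freund. 2003. Computational experience and the explanatory value of condition measures for linear optimization. *SIAM J. Optim.* **14**(2) 307–333.

Peña, J. 1997. Computing the distance to infeasibility: Theoretical and practical issues. Technical report, Center for Applied Mathematics, Cornell University.

Peña, J., V. Roshchina. 2018. A data-independent distance to infeasibility for linear conic systems. arXiv:1805.09494.

Renegar, J. 1994. Some perturbation theory for linear programming. *Math. Programming* **65** 73–91.

Renegar, J. 1995. Linear programming, complexity theory, and elementary functional analysis. *Math. Programming* **70** 279–351.

Renegar, J. 2001. *A Mathematical View of Interior-Point Methods in Convex Optimization*. SIAM, Philadelphia.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton.

Yudin, D. B., A. S. Nemirovskii. 1976. Informational complexity and efficient methods for solving complex extremal problems. *Ekonomika i Matem. Metody* **12** 357–369.
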